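# Sold-out thresholds in event ticket pricing beyond uniform and multinomial logit demand

Claude

*Autonomous unpublished manuscript*

A box office that prices several seat categories under capacity limits, a cap on the average price, and a price ceiling on the lowest category needs to know which categories it should sell out. Li, Geng and Natarajan answer with a quality threshold in two special cases of a random utility model: vertical differentiation with uniform quality sensitivity, and the multinomial logit (MNL) model. Keeping their assumption that better categories have no more seats, we determine how far this answer extends. Under vertical differentiation, let the sensitivity have a continuous density on $[0,1]$, positive in the interior, and a nowhere flat revenue curve. We prove that the threshold structure holds in every instance without a ceiling *if and only if* the generalized failure rate, truncated at one, is nondecreasing. Under this condition we solve the problem with all three constraints in closed form, up to one scalar. We then treat the full mixed logit model, with any distribution of the sensitivity on an interval $[a,b]$, $a\ge0$. If the top quality $q_1$ and the noise scale $\mu$ satisfy $(b-a)q_1\le\mu\log4$, every optimal solution under all three constraints has the threshold structure, except that a binding ceiling may also sell out the lowest category. For $a=0$ and an unrestricted number of categories, the constant $\log4$ is best possible. With capacity constraints alone, we find the exact frontier for every $a$ and $b$. The case $a=b$ gives the structure of the three-constraint MNL problem, which had been left open.

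*Key words:* event ticket pricing; mixed logit; vertical differentiation; generalized failure rate; constrained optimization

## 1. Introduction

Venues for live events divide their seats into categories of different quality, and these categories compete for the same audience. Prices must keep the demand for each category within its capacity. They are often also subject to affordability rules, such as limits on the average price and on the price of the lowest category.

Li, Geng and Natarajan (hereafter LGN) formalize this decision as the *Event Ticket Pricing* (ETP) problem. Their central finding is a *sold-out threshold structure*: when better categories have no more seats than worse ones, the categories that sell out at the optimum are those above some quality level.

Their customers differ both in sensitivity to quality and in idiosyncratic taste, but their analysis admits only one of these differences at a time. In the vertical case they require a uniform sensitivity, which makes the problem convex in prices. In the horizontal (MNL) case they obtain no structural result when all three constraints are present. They set aside the full mixed logit model as intractable. We address these three gaps under the same ordering of capacities.

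First, we consider vertically differentiated categories. Among distributions on $[0,1]$ that meet the mild regularity conditions of Section 3, we identify exactly those for which the threshold structure always holds under the capacity and average price constraints. The generalized failure rate must be nondecreasing until it reaches one, and must stay at or above one afterwards (Propositions 1 and 2). For these distributions, one formula with one scalar parameter gives the unique optimum under all three constraints. A binding ceiling can add a second sold-out block at the bottom.

Next, we consider the mixed logit model, with an arbitrary distribution of the sensitivity on $[a,b]\subset[0,\infty)$. The relevant quantity is $\Delta=(b-a)q_1/\mu$, the spread of valuations for the best seat in units of the noise scale. With capacity constraints alone, we give a necessary and sufficient condition on $(a,b,\Delta)$ for the structure to hold in every instance (Proposition 3). With all three constraints, we prove it whenever $\Delta\le\log4$, apart from the lowest category when its ceiling binds (Proposition 4). If $a=0$, as under LGN's normalization to $[0,1]$, no larger constant works for all numbers of categories.

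Two consequences follow. Taking $\Delta=0$ describes the optimum of the three-constraint MNL problem (Proposition 5). Also, for uniform sensitivity, the structure holds with no noise and with large noise, but fails in some instance at every sufficiently small positive noise level (Proposition 6).

Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 treat vertical and mixed logit demand. Section 6 gives the two consequences, and Section 7 concludes. Proofs are collected in Appendix A.

## 2. Literature Review

We group the related work by demand model.

Pricing with vertical differentiation goes back to Mussa and Rosen (1978). Limited inventories are studied by Akçay et al. (2010), Banciu et al. (2010), and Stamatopoulos and Tzamos (2019), without affordability rules. We use cumulative sales as decision variables, which is the "upgrades" approach of Johnson and Myatt (2003). An increasing generalized failure rate (IGFR) is a standard sufficient condition for unimodal revenue (Lariviere and Porteus 2001, Lariviere 2006), and the unimodality part of our Lemma 1 is that familiar argument. Our contribution is to show that a truncated form of IGFR governs the order in which categories sell out, and is necessary as well as sufficient.

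Under MNL demand, revenue is concave in market shares (Li and Huh 2011). Shao and Kleywegt (2020) and Shao et al. (2025) give numerical methods for constrained versions. Concavity can fail for logit mixtures (Li et al. 2019), and work on them is largely computational. Van de Geer and den Boer (2022) give an approximation scheme for a fixed number of segments, and Pham and Mai (2026) add linear price constraints. Zhu et al. (2026) prove NP-hardness and give exact formulations on finite price grids. These papers do not characterize which capacities bind.

Our mixed logit analysis starts from the markup equation of Berry et al. (1995), in the fixed-point form of Morrow and Skerlos (2011). We read it as an equation for the Markov chain that alternates between customer types and chosen products. This is a data augmentation chain (Tanner and Wong 1987), and the monotonicity of such chains under likelihood ratio ordering is known (Diaconis et al. 2010). We also use Doeblin's classical minorization argument. The estimates in Lemmas 3 and 5 and the construction in Lemma 4 are, as far as we know, new.

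The closest work is LGN, to whom the model and the threshold concept are due. Our Proposition 1 extends their Propositions 1–3 beyond the uniform distribution. Our Proposition 4 extends the threshold statements of their Lemmas 4 and 5 to random sensitivities and to all three constraints.

## 3. Problem Formulation

There are $N$ categories with qualities $q_1>\dots>q_N>0$ and prices $p_1,\dots,p_N$. Index $0$ denotes no purchase, with $q_0=p_0=0$. A customer chooses the option with the largest utility

$$u_j=\Theta q_j-p_j+\mu\zeta_j. \tag{1}$$

The sensitivity $\Theta$ has distribution $F$, and the $\zeta_j$ are standard Gumbel variables, independent of each other and of $\Theta$. Writing $\alpha_j(\mathbf p)$ for the probability of choosing $j$, the problem is

$$
\begin{aligned}
\textbf{[ETP]}\quad\max_{\mathbf p}\quad&R(\mathbf p)=\sum_{j=1}^N p_j\alpha_j(\mathbf p)\\
\text{s.t.}\quad&\alpha_j(\mathbf p)\le\beta_j,\quad 1\le j\le N;&&\textbf{(Cap)}\\
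&\textstyle\sum_j w_jp_j\le\bar P;&&\textbf{(AveP)}\\
&p_N\le U_N.&&\textbf{(CeilN)}
\end{aligned}
$$

The weights $w_j$ are positive and sum to one. Either price restriction may be absent. Throughout, we assume

$$0<\beta_1\le\dots\le\beta_N\qquad\text{and}\qquad\beta_1/w_1\le\dots\le\beta_N/w_N. \tag{2}$$

The first ordering is LGN's. The second then holds for their simple average $w_j=1/N$, and also for the capacity-weighted average. Let $K(j)=\sum_{i\le j}\beta_i$ and $M(j)=\sum_{i\le j}w_i$.

Category $j$ is *sold out* if $\alpha_j=\beta_j$. A solution has the *threshold structure* if its set of sold-out categories is $\{1,\dots,s\}$ for some $0\le s\le N$.

**Vertically-Differentiated Demand.** Here $\mu=0$. We assume that $F$ is a distribution on $[0,1]$ with a continuous density $f$ that is positive on $(0,1)$. With $\bar F=1-F$, we also assume that the revenue curve $\pi(z)=z\bar F(z)$ is not constant on any interval.

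Let $Q_j=q_j-q_{j+1}$ and $z_j=(p_j-p_{j+1})/Q_j$ for $j<N$, and let $Q_N=q_N$, $z_N=p_N/q_N$ and $z_0=1$. As in LGN,

$$\alpha_j=F(z_{j-1})-F(z_j). \tag{3}$$

Prices range over the set $1\ge z_1\ge\dots\ge z_N\ge0$, on which this formula applies.

**Mixed Logit Demand.** Here $\mu>0$, prices range over $\mathbb R^N$, and $F$ is any distribution on $[a,b]$ with $0\le a\le b<\infty$. Define $\Delta=(b-a)q_1/\mu$. Dividing qualities, prices and price limits by $\mu$, we take $\mu=1$ in all formulas. Then

$$\alpha_j=E[\sigma_j(\Theta)],\qquad\sigma_j(\theta)=\frac{e^{\theta q_j-p_j}}{Z(\theta)},\qquad Z(\theta)=\sum_{i=0}^Ne^{\theta q_i-p_i}. \tag{4}$$

LGN's horizontal model is the case $a=b$.

## 4. Pricing under Vertically-Differentiated Demand

Let $x_j=\alpha_1+\dots+\alpha_j$ and $V(x)=F^{-1}(1-x)$, so that $z_j=V(x_j)$. Then

$$p_j=\sum_{n\ge j}Q_nV(x_n),\qquad R=\sum_jQ_jx_jV(x_j),\qquad\sum_jw_jp_j=\sum_jM(j)Q_jV(x_j). \tag{5}$$

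The ceiling becomes $x_N\ge\underline x:=\bar F(\min\{U_N/q_N,1\})$, and we set $\underline x=0$ if it is absent. Thus $D=K(N)-\underline x$ bounds the total capacity that may remain unsold.

Let $g(z)=zf(z)/\bar F(z)$ be the generalized failure rate. The condition that matters is

$$\min\{g(z),1\}\ \text{ is nondecreasing on }[0,1). \tag{G}$$

It holds for every IGFR distribution, and hence for every log-concave density.

### 4.1. Optimization with All Three Constraint Classes

Attaching a multiplier $\phi$ to (AveP) splits the objective into terms $Q_j\ell_{\phi M(j)}(x_j)$, where $\ell_c(x)=(x-c)V(x)$. The next lemma describes their maximizers.

**LEMMA 1.** *Suppose (G) holds. For each $c\ge0$ there is an $X(c)\in(0,1]$ such that $\ell_c$ strictly increases on $[0,X(c)]$ and strictly decreases on $[X(c),1]$. The function $X$ is continuous and nondecreasing, $X(c)=1$ for $c\ge1$, and $X(c)/c$ is nonincreasing on $(0,\infty)$.*

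The last property drives the threshold structure. As quality falls, desired cumulative sales grow at most in proportion to $M(j)$, while cumulative capacity grows at least in that proportion. Once capacity overtakes desired sales, it stays ahead.

**PROPOSITION 1.** *Consider a feasible instance of [ETP] with vertical demand, and suppose (G) holds. Define*

$$x_j(\phi)=\operatorname{median}\{K(j)-D,\ X(\phi M(j)),\ K(j)\},\qquad j=1,\dots,N. \tag{6}$$

*(1) There is a smallest $\phi^*\in[0,1/w_1]$ for which $\mathbf x(\phi^*)$ satisfies (AveP). The vector $\mathbf x(\phi^*)$, with prices given by (5), is the unique optimal solution.*

*(2) There are thresholds $0\le s\le s'\le N$ such that category $j$ is sold out exactly when $j\le s$ or $j>s'$. Unless (CeilN) binds, we can take $s'=N$.*

The average price is nonincreasing in $\phi$, so $\phi^*$ can be found by bisection. No convexity of [ETP] is needed. For the uniform distribution, $X(c)=\min\{(1+c)/2,1\}$, and (6) replaces LGN's recursive algorithm with a formula.

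### 4.2. Necessity of the Failure Rate Condition

Condition (G) cannot be weakened, even under the simple average price restriction.

**PROPOSITION 2.** *Consider vertical demand with a distribution that violates (G). There is a feasible instance with equal weights, capacities satisfying (2), and no ceiling in which no optimal solution has the threshold structure.*

In particular, a unimodal revenue curve is not enough. If the price elasticity $g$ falls anywhere below the monopoly price, some venue should leave good seats empty while filling worse ones.

## 5. Pricing under Mixed Logit Demand

The mixed logit problem need not be convex, so we prove the structure at every local optimum. We derive an optimality condition and then add the constraints in two stages.

### 5.1. Optimality Conditions

Fix a price vector. For $q\in[0,q_1]$ and $\theta\in[a,b]$, define

$$\Lambda(q)=\log E\!\left[\frac{e^{\Theta q}}{Z(\Theta)}\right],\qquad\rho_q(\theta)=\frac{e^{\theta q-\Lambda(q)}}{Z(\theta)},\qquad E_q[u]=E[\rho_q(\Theta)u(\Theta)]. \tag{7}$$

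For $j=0,\dots,N$ we have $\rho_{q_j}=\sigma_j/\alpha_j$ and $p_j=\Lambda(q_j)-\log\alpha_j$. Hence $E_{q_j}$ averages over the customers who choose $j$. For continuous $u$ on $[a,b]$, let

$$(Tu)(\theta)=\sum_{j=0}^N\sigma_j(\theta)E_{q_j}[u].$$

**LEMMA 2.** *Every feasible mixed logit instance has an optimal solution. Let $\mathbf p$ be a local optimum, and suppose that some category is not sold out or that both price restrictions are absent. Then there are multipliers $\lambda_j,\phi,\omega\ge0$ for (Cap), (AveP) and (CeilN), satisfying complementary slackness, with the following properties. Put*

$$\phi_j=\phi w_j+\omega\mathbf 1\{j=N\},\qquad v=\sum_{j=1}^N(p_j-\lambda_j)\sigma_j,\qquad h(q)=\Lambda(q)-1-E_q[v].$$

*Then*

$$\log\alpha_j-\phi_j/\alpha_j+\lambda_j=h(q_j),\qquad j=1,\dots,N, \tag{8}$$

*and category $j$ is sold out if and only if $h(q_j)\ge\log\beta_j-\phi_j/\beta_j$. Moreover, $\alpha_0(1+E_0[v])=1-\phi-\omega$, and*

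$$v=Tv+(1-\rho_0)-\sum_{j=1}^N\phi_j(\rho_{q_j}-\rho_0). \tag{9}$$

The question is therefore whether $h$ is nondecreasing. Two forces compete. Higher quality makes a category more attractive, which raises $\Lambda$. It also draws customers who would otherwise earn the box office a larger margin, which can raise $E_q[v]$.

The Appendix shows that $Sd=\sum_{n\ge0}T^nd$ converges whenever $E[d]=0$, and that (9) determines $v$ up to a constant. Consequently,

$$h=h_0+\sum_{j=1}^N\phi_jh_j+\text{constant}, \tag{10}$$

where $h_0(q)=\Lambda(q)-E_q[S(1-\rho_0)]$ and $h_j(q)=E_q[S(\rho_{q_j}-\rho_0)]$.

### 5.2. Optimization with Capacity Constraints

Without price restrictions, only $h_0$ appears in (10). Define

$$\Gamma(\Delta)=\max_{0\le t\le1}\ t\left[(1-t)(1-e^{-\Delta})(1-t+te^{\Delta})-1\right]\ge0. \tag{11}$$

**LEMMA 3.** *If $(b-a)\Gamma(\Delta)\le a$, then $h_0$ is nondecreasing on $[0,q_1]$ at every price vector. Moreover, $\Gamma(\Delta)\le\max\{e^\Delta/4-1,0\}$, and $\Gamma(\Delta)=0$ if and only if $\Delta\le\log4$.*

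For the converse we use a venue in which many nearly identical top categories serve almost the whole market. Let $\tilde E_q$ and $\widetilde{\operatorname{Cov}}_q$ refer to the distribution proportional to $e^{(q-q_1)\theta}F(d\theta)$, and let $\tilde\rho(\theta)=e^{-q_1\theta}/E[e^{-q_1\Theta}]$.

**LEMMA 4.** *Fix $F$ and $q_1$, and suppose that*

$$\tilde E_0[\Theta]+\widetilde{\operatorname{Cov}}_0(\Theta,\tilde\rho)<0. \tag{12}$$

*Then there is an instance with (Cap) only and nondecreasing capacities in which every optimal solution sells out all categories except $N-1$.*

Two-point distributions satisfy (12) as soon as the condition of Lemma 3 fails, which gives an exact frontier.

**PROPOSITION 3.** *Fix $0\le a\le b$, $\mu>0$ and $q_1>0$, and consider mixed logit instances with (Cap) only.*

*(1) If $(b-a)\Gamma(\Delta)\le a$, every local optimum of every instance has the threshold structure.*

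*(2) If $(b-a)\Gamma(\Delta)>a$, there is an instance, with $F$ supported on $\{a,b\}$, in which no optimal solution has the threshold structure.*

*(3) For every $\Delta$, optimal prices satisfy $p_1\ge\dots\ge p_N$.*

For $a<b$, a simple sufficient condition for part (1) is $e^\Delta\le4b/(b-a)$. More dispersion in valuations is thus tolerable when all customers care about quality to a similar degree.

### 5.3. Optimization with All Three Constraint Classes

We have no upper bound on the multipliers of the price restrictions, so their terms in (10) cannot be treated as small. The next lemma shows that each has the right direction.

**LEMMA 5.** *If $\Delta\le\log4$, then $h_1,\dots,h_N$ are nondecreasing on $[0,q_1]$ at every price vector.*

Together with Lemma 3, this yields our main result for the full model.

**PROPOSITION 4.** *Consider [ETP] under mixed logit demand, with any distribution on $[a,b]\subset[0,\infty)$, any $N$, and capacities and weights satisfying (2).*

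*(1) Suppose $(b-a)q_1\le\mu\log4$. At every local optimum, the set of sold-out categories is $\{1,\dots,s\}$ or $\{1,\dots,s\}\cup\{N\}$ for some $s$. It has the first form unless (CeilN) binds.*

*(2) Suppose $a=0$ and $bq_1>\mu\log4$. Then there is an instance with these parameters in which every optimal solution violates the conclusion of part (1).*

Thus, for sensitivities on $[0,1]$, the conclusion holds for all distributions and all venues exactly when $q_1\le\mu\log4$. The box office can check the condition knowing only the range of valuations and the noise scale.

## 6. Additional Considerations

We now return to the two demand models of LGN.

### 6.1. The MNL Model with All Three Constraint Classes

When $\Theta$ is constant, $\Delta=0$ and Proposition 4 applies whatever the qualities. This is the problem that LGN call [ETP-h3]. Let $W$ denote the Lambert function.

**PROPOSITION 5.** *Let $\Theta\equiv\theta>0$, $\mu=1$ and $w_j=1/N$. Every optimal solution satisfies the conclusion of Proposition 4(1) and has $p_1\ge\dots\ge p_N$. Unless all categories are sold out, the multipliers of Lemma 2 give*

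$$\alpha_j=\min\left\{\beta_j,\ \exp\!\left(\theta q_j+\gamma+W(\phi_je^{-\theta q_j-\gamma})\right)\right\},\qquad\gamma=\log\alpha_0-\frac{1-\phi-\omega}{\alpha_0}.$$

The exception for category $N$ does occur. Take $N=2$, $\theta=1$, $\mathbf q=(2,1.8)$, $\boldsymbol\beta=(\frac12,\frac12)$, $U_2=1.8-\log2$, and no average price restriction. The ceiling is equivalent to $2\alpha_1+3\alpha_2\ge2$. Revenue is concave in $\boldsymbol\alpha$ (Li and Huh 2011), with $\partial R/\partial\alpha_j=p_j-1/\alpha_0$. At $\boldsymbol\alpha=(\frac14,\frac12)$, the ceiling and the second capacity bind, and

$$\nabla R=-(2,3)+(0.8-\log2)(0,1).$$

Since $0.8>\log2$, this point is the unique optimum. It sells out category 2 but not category 1. Lemma 6 of LGN, which states a single threshold under a binding ceiling, therefore needs this additional case.

### 6.2. Uniform Sensitivity with Small Idiosyncratic Shocks

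One might expect a property that holds at both ends of the model to hold in between. This is false even for LGN's own distribution.

**PROPOSITION 6.** *Let $\Theta$ be uniform on $[0,1]$, fix $q_1$, and impose (Cap) only. If $\mu=0$ or $\mu\ge q_1/\log4$, every optimal solution has the threshold structure. For each $0<\mu\le q_1/5$, there is an instance in which no optimal solution has it.*

## 7. Concluding Remarks

We have studied when the best seats sell out first, given that better categories have no more seats. Under vertical differentiation, the answer depends on the generalized failure rate. Under mixed logit demand, it depends on the range of valuations relative to the idiosyncratic noise.

Three questions remain open. First, when $a>0$ and price restrictions are present, the largest admissible $\Delta$ lies between $\log4$ and the frontier of Proposition 3, and we have not determined it. Second, the instances in Lemma 4 have very many categories, so a larger constant may hold for a fixed $N$. Third, our mixed logit results describe the optimum but do not give an efficient algorithm for computing it.

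## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Science* **56**(8) 1345–1361.

Banciu, M., E. Gal-Or, P. Mirchandani. 2010. Bundling strategies when products are vertically differentiated and capacities are limited. *Management Science* **56**(12) 2207–2223.

Berry, S., J. Levinsohn, A. Pakes. 1995. Automobile prices in market equilibrium. *Econometrica* **63**(4) 841–890.

Diaconis, P., K. Khare, L. Saloff-Coste. 2010. Gibbs sampling, conjugate priors and coupling. *Sankhyā A* **72**(1) 136–169.

Johnson, J. P., D. P. Myatt. 2003. Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review* **93**(3) 748–774.

Lariviere, M. A. 2006. A note on probability distributions with increasing generalized failure rates. *Operations Research* **54**(3) 602–604.

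Lariviere, M. A., E. L. Porteus. 2001. Selling to the newsvendor: An analysis of price-only contracts. *Manufacturing & Service Operations Management* **3**(4) 293–305.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Li, H., S. Webster, N. Mason, K. Kempf. 2019. Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management* **21**(1) 14–28.

Li, Y., X. Geng, H. Natarajan. Event ticket pricing with capacity constraints and price restrictions. Manuscript, Miami Herbert Business School, University of Miami.

Morrow, W. R., S. J. Skerlos. 2011. Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. *Operations Research* **59**(2) 328–345.

Mussa, M., S. Rosen. 1978. Monopoly and product quality. *Journal of Economic Theory* **18**(2) 301–317.

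Pham, H. G., T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Shao, H., A. J. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Shao, Q., T. Mai, S.-F. Cheng. 2025. Constrained pricing in choice-based revenue management. arXiv:2501.01764.

Stamatopoulos, I., C. Tzamos. 2019. Design and dynamic pricing of vertically differentiated inventories. *Management Science* **65**(9) 4222–4241.

Tanner, M. A., W. H. Wong. 1987. The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association* **82**(398) 528–540.

van de Geer, R., A. V. den Boer. 2022. Price optimization under the finite-mixture logit model. *Management Science* **68**(10) 7480–7496.

Zhu, H., T. He, M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. arXiv:2611.37009.

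## Appendix A: Proofs of Statements

**Proof of Lemma 1.** With $z=V(x)$, we have $\ell_c(x)=\pi(z)-cz$ and $\pi'=\bar F\,(1-g)$. Since $\pi(0)=\pi(1)=0$ and $g(0)=0$, there is a smallest $z^*\in(0,1)$ with $g(z^*)=1$.

By (G), $1-g$ is positive and nonincreasing on $[0,z^*)$. Hence $\pi'$ strictly decreases from $1$ to $0$ on $[0,z^*]$. On $[z^*,1]$, (G) gives $\pi'\le0$, and $\pi$ strictly decreases because it is nowhere flat.

For $c\le1$, let $z(c)\in[0,z^*]$ solve $\pi'(z)=c$, and let $z(c)=0$ for $c>1$. Then $z(c)$ is continuous and nonincreasing, and $\pi(z)-cz$ strictly increases before $z(c)$ and strictly decreases after it. Put $X(c)=\bar F(z(c))$. The ratio $c/X(c)$ equals $1-g(z(c))$ for $c\le1$ and $c$ for $c\ge1$, so it is nondecreasing. Q.E.D.

**Proof of Proposition 1.** Every feasible $\mathbf x$ satisfies $0\le K(j)-x_j\le K(N)-x_N\le D$. Thus $D\ge0$, and $x_j$ lies in the nonempty interval $I_j=[K(j)-D,K(j)]\cap[0,1]$. The point $x_j(\phi)$ is the projection of $X(\phi M(j))$ onto $I_j$. By Lemma 1, it is the unique maximizer of $\ell_{\phi M(j)}$ on $I_j$.

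*Step 1: Capacities and the ceiling.* Each argument of the median in (6) is nondecreasing in $j$, so $\mathbf x(\phi)$ has nonnegative sales. Let $d_j=K(j)-X(\phi M(j))$, $d_0=0$, and $d_j^+=\max\{d_j,0\}$.

By (2), $K(j)/M(j)$ is nondecreasing in $j$. By Lemma 1, $X(\phi M(j))/M(j)$ is nonincreasing, and this is also clear when $\phi=0$. Hence $d_j/M(j)$ is nondecreasing. It follows that once $d_j$ is positive, it increases strictly.

The cumulative unsold capacity is $y_j=K(j)-x_j(\phi)=\min\{d_j^+,D\}$, with $y_0=0$. Therefore $\beta_j-\alpha_j=y_j-y_{j-1}\ge0$ and $y_N\le D$, so (Cap) and (CeilN) hold.

*Step 2: Structure.* We have $y_j>y_{j-1}$ exactly when $d_j>0$ and $d_{j-1}^+<D$. The first condition holds on a final segment of indices and the second on an initial segment. So the categories that are not sold out form an interval.

If the second condition fails for some $j$, then $y_N=D$, so $\underline x=x_N(\phi)>0$. Hence $p_N=q_NV(\underline x)=U_N$, and the ceiling binds.

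*Step 3: Optimality.* At $\phi=1/w_1$ we have $x_j(\phi)=\max I_j$, which minimizes $V$ on $I_j$. By feasibility of the instance, (AveP) holds there. By continuity, $\phi^*$ exists, and (AveP) is tight if $\phi^*>0$. For any feasible $\mathbf x$,

$$R(\mathbf x)\le\sum_jQ_j\ell_{\phi^*M(j)}(x_j)+\phi^*\bar P\le\sum_jQ_j\ell_{\phi^*M(j)}(x_j(\phi^*))+\phi^*\bar P=R(\mathbf x(\phi^*)),$$

where $\phi^*\bar P$ is read as zero if (AveP) is absent. The second inequality is strict unless $\mathbf x=\mathbf x(\phi^*)$. Q.E.D.

**Proof of Proposition 2.** Let $X(c)$ now denote the largest maximizer of $\ell_c$ on $[0,1]$. If $c<c'$ and $y$ maximizes $\ell_{c'}$, adding the two optimality inequalities gives $(c'-c)(V(X(c))-V(y))\ge0$. Hence

$$y\ge X(c). \tag{13}$$

In particular, $X$ is nondecreasing and $X(c)\ge X(0)>0$.

*Step 1.* We find integers $1\le i<N$ and numbers $c>0$ and $B\in(0,1)$ such that:

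(a) $B$ does not maximize $\ell_{ic}$ on $[0,B]$;

(b) every maximizer of $\ell_{Nc}$ on $[0,1]$ exceeds $NB/i$.

*Case 1: $\ell_0$ is not nondecreasing on $[0,X(0)]$.* There are $x<B<X(0)$ with $\ell_0(x)>\ell_0(B)$. Choose $i$ with $(i+1)B/i<X(0)$, and let $N=i+1$. Then (a) holds for small $c$, and (b) follows from (13).

*Case 2: $\ell_0$ is nondecreasing on $[0,X(0)]$.* Then $g\ge1$ on $[V(X(0)),1)$. Suppose, for contradiction, that $X(c)/c$ is nonincreasing.

Then $X(c)\le X(c')\le X(c)c'/c$ for $0<c<c'$, so $X$ is continuous on $(0,\infty)$. It is also continuous at $0$, because $X(0+)$ maximizes $\ell_0$ and is at least $X(0)$. Moreover, $X(1)=1$.

For $0<c<1$, the function $\ell_c$ is positive on $(c,1)$ and nonpositive at the endpoints, so $X(c)$ is interior. The first-order condition at $z=V(X(c))$ reads $1-g(z)=c/X(c)$. As $c$ increases through $(0,1)$, this $z$ is nonincreasing and covers $(0,V(X(0)))$. So $g$ is nondecreasing and below one on that interval. Then (G) holds, a contradiction.

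Hence there are $0<c_1<c_2$ with $c_2/c_1<X(c_2)/X(c_1)$. Choose a rational number $N/i$ strictly between these ratios. Set $c=c_1/i$, and choose $B$ with $X(c_1)<B<iX(c_2)/N$. Property (a) follows from the definition of $X(c_1)$. Property (b) follows from (13), since $Nc>c_2$.

*Step 2.* Let $\hat x$ maximize $\ell_{ic}$ on $[0,B]$, and let $\hat y$ maximize $\ell_{Nc}$ on $[0,1]$. For $\eta>0$, define an instance with equal weights and no ceiling as follows:

- $Q_i=Q_N=1$, and $Q_j=\eta$ for all other $j$;
- $\beta_j=B/i$ for $j\le i$, and $\beta_j=1$ for $j>i$;
- $N\bar P=iV(\hat x)+NV(\hat y)+N^2\eta$.

The vector with $x_j=j\hat x/i$ for $j\le i$ and $x_j=\hat y$ for $j>i$ is feasible, and it earns at least $\ell_0(\hat x)+\ell_0(\hat y)$. By (5), any limit point $(x,y)$ of optimal pairs $(x_i,x_N)$ as $\eta\to0$ satisfies

$$x\le B,\qquad\ell_0(x)+\ell_0(y)\ge\ell_0(\hat x)+\ell_0(\hat y),\qquad iV(x)+NV(y)\le iV(\hat x)+NV(\hat y).$$

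Therefore $\ell_{ic}(x)+\ell_{Nc}(y)\ge\ell_{ic}(\hat x)+\ell_{Nc}(\hat y)$, so $x$ and $y$ are maximizers too. By (a) and (b), $x<B$ and $y>NB/i$.

We can thus fix $\eta$ so that every optimal solution has $x_i<B=K(i)$ and $x_N>NB/i$. Every such solution has $\max_{j>i}\alpha_j>B/i$.

*Step 3.* Let $\beta'>B/i$ be the minimum of $\max_{j>i}\alpha_j$ over the compact set of optimal solutions. Reset $\beta_j=\beta'$ for all $j>i$, which preserves (2). The optimal solutions of the new instance are the old ones that attain this minimum. Each sells out some category $j>i$. Since $x_i<K(i)$, each also leaves seats unsold in some category $j\le i$. Q.E.D.

The remaining proofs concern mixed logit demand. We write $\operatorname{osc}u=\max_{[a,b]}u-\min_{[a,b]}u$ and use three facts, valid at every price vector.

**(F1)** Differentiating (7) gives

$$\frac{d}{dq}E_q[u]=\operatorname{Cov}_q(\Theta,u),\qquad\Lambda'(q)=E_q[\Theta],\qquad0\le\Lambda''(q)=\operatorname{Var}_q(\Theta)\le\frac{(b-a)^2}4.$$

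Similarly, the derivative of $\sum_j\sigma_j(\theta)\psi(q_j)$ in $\theta$ is the covariance of $q_J$ and $\psi(q_J)$ when $J$ has distribution $\sigma(\theta)$. Hence both $u\mapsto E_q[u]$ and $\psi\mapsto\sum_j\sigma_j\psi(q_j)$ preserve monotonicity, and so does $T$.

**(F2)** We have $(\log Z)'=\sum_j\sigma_jq_j\in[0,q_1]$. Thus $\rho_0$ is nonincreasing and $e^{q_1\theta}\rho_0(\theta)$ is nondecreasing. Also $|(\log\rho_q)'|\le q_1$ and $E[\rho_q]=1$, so $e^{-\Delta}\le\rho_q\le e^\Delta$.

**(F3)** We have $E[Tu]=\sum_jE[\sigma_ju]=E[u]$. Writing $E_q[u]=e^{-\Delta}E[u]+E[(\rho_q-e^{-\Delta})u]$ shows that $\operatorname{osc}Tu\le(1-e^{-\Delta})\operatorname{osc}u$. So if $E[d]=0$, the series $Sd$ converges uniformly, solves $u=Tu+d$, and has $\operatorname{osc}Sd\le e^\Delta\operatorname{osc}d$. Any two solutions differ by a constant. In particular, (9) implies (10).

**Proof of Lemma 2.** *Existence.* Allow $p_j=+\infty$, with $\alpha_j=p_j\alpha_j=0$. Demand and revenue remain continuous. Each term $p_j\alpha_j$ is at most $e^{bq_1}$. If the smallest price $p_k$ is negative, then $\alpha_k\ge e^{-bq_1}/(N+1)$. Hence prices are bounded below along a maximizing sequence, and a maximizer exists in $(-\infty,\infty]^N$.

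If $p_j=\infty$ at this maximizer, replace it with a large finite $t$. The other demands fall, by at most the new $\alpha_j$ in total, so feasibility is preserved. Revenue rises once $t$ exceeds the absolute values of all other finite prices. So the maximizer is finite.

*Multipliers.* Note that $\partial\alpha_i/\partial p_j=E[\sigma_i\sigma_j]-\alpha_j\mathbf 1\{i=j\}$. The Fritz John conditions provide nonnegative numbers $\kappa,\lambda_j,\phi,\omega$, not all zero and satisfying complementary slackness, such that

$$\kappa\frac{\partial R}{\partial p_j}+\lambda_j\alpha_j-\sum_{i=1}^N\lambda_iE[\sigma_i\sigma_j]=\phi_j,\qquad j=1,\dots,N.$$

Suppose $\kappa=0$. If some $j$ is not sold out, then $\lambda_j=0$, and equation $j$ forces $\boldsymbol\lambda=0$. If instead the price restrictions are absent, summing the equations gives $\sum_i\lambda_iE[\sigma_i\sigma_0]=0$, so again $\boldsymbol\lambda=0$. In both cases all $\phi_j$ vanish as well, a contradiction. Taking $\kappa=1$ and dividing by $\alpha_j$, we obtain

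$$p_j-\lambda_j=1+E_{q_j}[v]-\phi_j/\alpha_j. \tag{14}$$

Substituting $p_j=\Lambda(q_j)-\log\alpha_j$ gives (8). The sold-out criterion follows because $\log x-\phi_j/x$ strictly increases in $x$, and $\lambda_j=0$ when $\alpha_j<\beta_j$.

Finally, multiply (14) by $\sigma_j$ and sum over $j\ge1$ to get

$$v=1+Tv-\sigma_0(1+E_0[v])-\sum_j\phi_j\rho_{q_j}.$$

Taking expectations gives $\alpha_0(1+E_0[v])=1-\sum_j\phi_j=1-\phi-\omega$. Substituting this back, with $\sigma_0=\alpha_0\rho_0$, gives (9). Q.E.D.

**Proof of Lemma 3.** If $a=b$, then $h_0'=a\ge0$. Assume $a<b$, and let $u=S(1-\rho_0)$. By (F1) and (F2), $u$ is nondecreasing.

*Step 1: The range of $u$.* We have $Tu(\theta)=E[k(\theta,\Theta)u(\Theta)]$ and $E[k(\theta,\Theta)]=1$, for the symmetric kernel

$$k(\theta,\theta')=\sum_{j=0}^N\frac{\sigma_j(\theta)\sigma_j(\theta')}{\alpha_j}=\sum_{j=0}^N\sigma_j(\theta')\rho_{q_j}(\theta).$$

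Since $\partial_q\log\rho_q(\theta)=\theta-E_q[\Theta]$, the value $\rho_q(a)$ is nonincreasing in $q$ and $\rho_q(b)$ is nondecreasing. By (F1), $k(a,\cdot)$ is nonincreasing and $k(b,\cdot)$ is nondecreasing. Both are therefore at least $k(a,b)\ge\rho_{q_1}(a)$. It follows that

$$Tu(b)-Tu(a)\le(1-\rho_{q_1}(a))\,(u(b)-u(a)).$$

Combining this with $u=Tu+1-\rho_0$, and then using $\rho_0(b)\ge e^{-\Delta}\rho_0(a)$, we get

$$u(b)-u(a)\le\frac{\rho_0(a)-\rho_0(b)}{\rho_{q_1}(a)}\le(1-e^{-\Delta})\frac{\rho_0(a)}{\rho_{q_1}(a)}=(1-e^{-\Delta})E_0\big[e^{q_1(\Theta-a)}\big].$$

*Step 2: The derivative of $h_0$.* Fix $q$ and write $m=E_q[\Theta]=a+(b-a)t$. A convex function on $[a,b]$ lies below its chord. Together with (F1), this gives

$$E_0\big[e^{q_1(\Theta-a)}\big]\le E_q\big[e^{q_1(\Theta-a)}\big]\le1-t+te^\Delta,\qquad E_q[(\Theta-m)^+]\le(b-a)t(1-t).$$

Also,

$$\operatorname{Cov}_q(\Theta,u)=E_q[(\Theta-m)(u-u(a))]\le(u(b)-u(a))\,E_q[(\Theta-m)^+].$$

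Hence

$$h_0'(q)=m-\operatorname{Cov}_q(\Theta,u)\ge a+(b-a)t-(b-a)t(1-t)(1-e^{-\Delta})(1-t+te^\Delta)\ge a-(b-a)\Gamma(\Delta).$$

*Step 3: The function $\Gamma$.* With $y=(1-t)(e^\Delta-1)$,

$$(1-t)(1-e^{-\Delta})(1-t+te^\Delta)=e^{-\Delta}y(e^\Delta-y)\le e^\Delta/4.$$

When $e^\Delta>2$, equality holds for some $t\in(0,1)$. Both claims about $\Gamma$ follow. Q.E.D.

**Proof of Lemma 4.** Define the smooth function

$$H(q)=\log\tilde E_0[e^{q\Theta}]+\tilde E_q[\tilde\rho]-\tilde E_0[\tilde\rho].$$

Condition (12) says that $H'(0)<0$. Choose $0<r<r'<q_1$ and a constant $c$ with $H(r')<c<H(r)$.

For small $\epsilon>0$, let $n=\lceil e^{3/\epsilon}\rceil$ and $N=n+2$. The first $n$ categories have distinct qualities in $(q_1-\epsilon,q_1]$, the best being $q_1$, and each has capacity $(1-\epsilon)/n$. The last two have qualities $r'$ and $r$, and each has capacity $\beta=\epsilon e^{c-1/\epsilon}$. For small $\epsilon$,

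$$(1-\epsilon)/n<e^{-3/\epsilon}<\beta<\epsilon/4,$$

so the capacities are nondecreasing. High prices are feasible, so an optimal solution exists. Take any one. All $o(1)$ terms below refer to $\epsilon\to0$ and are uniform in this choice, in $\theta$, and in $q$.

Lemma 2 applies with $\phi=\omega=0$. Since $\Lambda(0)=\log\alpha_0$ and $1+E_0[v]=1/\alpha_0$,

$$h(q)=\log\alpha_0-1/\alpha_0+\log E_0[e^{q\Theta}]-(E_q[v]-E_0[v]). \tag{15}$$

By (9), (F2) and (F3), $\operatorname{osc}v\le e^{2\Delta}$. Also $\alpha_0\ge\epsilon-2\beta\ge\epsilon/2$. Thus, for small $\epsilon$,

$$h(q)\ge\log(\epsilon/2)-2/\epsilon-e^{2\Delta}>-3/\epsilon.$$

By Lemma 2, the first $n$ categories are sold out. Therefore $\epsilon-2\beta\le\alpha_0\le\epsilon$. Since $\beta/\epsilon^2\to0$,

$$\log\alpha_0-1/\alpha_0=\log\epsilon-1/\epsilon+o(1).$$

Options $0$, $N-1$ and $N$ have total share $\epsilon$, so (F2) gives $\sigma_0+\sigma_{N-1}+\sigma_N\le e^\Delta\epsilon$. Hence $(\log Z)'=q_1+o(1)$, and

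$$\rho_q(\theta)=\frac{e^{(q-q_1)\theta}}{E[e^{(q-q_1)\Theta}]}+o(1).$$

In particular, $\rho_0=\tilde\rho+o(1)$, and $\rho_{q_j}=1+o(1)$ for $1\le j\le n$. Since $\operatorname{osc}v$ is bounded, $Tv=E[v]+o(1)$. Then (9) gives $v-E[v]=1-\tilde\rho+o(1)$, and (15) becomes

$$h(q)=\log\epsilon-1/\epsilon+H(q)+o(1)=\log\beta+H(q)-c+o(1).$$

For small $\epsilon$ we therefore have $h(r')<\log\beta<h(r)$. By Lemma 2, category $N$ is sold out and category $N-1$ is not. Q.E.D.

**Proof of Proposition 3.** (1) By (10) and Lemma 3, $h(q_j)$ is nonincreasing in $j$, while $\log\beta_j$ is nondecreasing. The sold-out criterion of Lemma 2 gives the claim.

(2) Here $a<b$ and $\Gamma(\Delta)>0$, so the maximum in (11) is attained at some $t\in(0,1)$. Choose $F$ on $\{a,b\}$ so that the distribution defining $\tilde E_0$ puts mass $t$ on $b$. Then $\tilde\rho(a)=\tilde E_0[e^{q_1(\Theta-a)}]=1-t+te^\Delta$ and $\tilde\rho(b)=e^{-\Delta}\tilde\rho(a)$. The left side of (12) equals

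$$a+(b-a)t-(b-a)t(1-t)(1-e^{-\Delta})(1-t+te^\Delta)=a-(b-a)\Gamma(\Delta)<0.$$

Now apply Lemma 4.

(3) By (14) and complementary slackness,

$$p_j=\max\{1+E_{q_j}[v],\ \Lambda(q_j)-\log\beta_j\}.$$

The function $v$ equals $S(1-\rho_0)$ up to a constant, so it is nondecreasing. Also $\Lambda'\ge a\ge0$. Both terms of the maximum are therefore nonincreasing in $j$. Q.E.D.

**Proof of Lemma 5.** Fix $r=q_j$ and let $d=\rho_r-\rho_0$. It suffices to show that $\operatorname{Cov}_q(\Theta,d)\ge0$ for all $q\in[0,q_1]$. Indeed, $E_q[d]$ is then nondecreasing in $q$. By (F1), so is every $E_q[T^nd]$, and their sum is $h_j$.

Let $\tau=(\Lambda(r)-\Lambda(0))/r\in[\Lambda'(0),b]$, so that

$$d(\theta)=\rho_0(\theta)\big(e^{r(\theta-\tau)}-1\big).$$

On $[a,\tau]$, the function $-d$ is a product of two nonnegative nonincreasing functions. So $d$ is nonpositive and nondecreasing there. For $\theta>\tau$, put $x=q_1(\theta-\tau)\in(0,\log4]$ and write

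$$d(\theta)=\big[\rho_0(\theta)e^x\big]\cdot\frac{e^{rx/q_1}-1}{x}\cdot xe^{-x}. \tag{16}$$

The first two factors are positive and nondecreasing in $\theta$, by (F2) and convexity of the exponential.

Let $m=E_q[\Theta]$. We claim that

$$(\theta-m)\,(d(\theta)-d(m))\ge0\qquad\text{for all }\theta\in[a,b]. \tag{17}$$

If $m\le\tau$ or $\theta\le\tau$, this follows from the properties of $d$ on $[a,\tau]$ and its positivity on $(\tau,b]$. Suppose that both exceed $\tau$. By (F1),

$$x_m:=q_1(m-\tau)\le q_1\big(\Lambda'(q)-\Lambda'(0)\big)\le\Delta^2/4\le(\log2)^2<\log2.$$

The function $xe^{-x}$ increases on $[0,1]$, decreases afterwards, and takes the same value at $\log2$ and $\log4$. It is therefore at most $x_me^{-x_m}$ on $[0,x_m]$, and at least $x_me^{-x_m}$ on $[x_m,\log4]$. With (16), this proves (17). Taking $E_q$ in (17) gives $\operatorname{Cov}_q(\Theta,d)\ge0$. Q.E.D.

**Proof of Proposition 4.** (1) If every category is sold out, take $s=N$. Otherwise Lemma 2 applies. Since $\Gamma(\Delta)=0$, Lemmas 3 and 5 and equation (10) show that $h$ is nondecreasing. So $h(q_j)$ is nonincreasing in $j$.

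By (2), $\log\beta_j-\phi w_j/\beta_j$ is nondecreasing in $j$. Hence the indices with

$$h(q_j)\ge\log\beta_j-\phi w_j/\beta_j$$

form a set $\{1,\dots,s\}$. For $j<N$, this inequality is the sold-out criterion. For $j=N$, the criterion has an additional term $-\omega/\beta_N\le0$ on the right, which vanishes unless (CeilN) binds.

(2) Here $(b-a)\Gamma(\Delta)>0=a$. The instance of Proposition 3(2) has no ceiling, and none of its optimal solutions has the threshold structure. Q.E.D.

**Proof of Proposition 5.** The structure is the case $\Delta=0$ of Proposition 4. If some category is not sold out, Lemma 2 applies. Since $\Lambda(q)=\theta q+\log\alpha_0$ and $1+E_q[v]=(1-\phi-\omega)/\alpha_0=:C$, we have $h(q)=\theta q+\gamma$.

By (8), $\alpha_j=\min\{\beta_j,A_j\}$, where $A_j$ is the unique solution of $\log A-\phi_j/A=h(q_j)$. Substitution verifies that $A_j=\exp\big(h(q_j)+W(\phi_je^{-h(q_j)})\big)$.

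For the price order, suppose that $p_i<p_j$ for some $i<j$. Then (4) gives $\alpha_j<\alpha_i\le\beta_i\le\beta_j$. So Lemma 2 applies and $\lambda_j=0$. Since $\phi_i\le\phi_j$, equation (14) gives $p_j=C-\phi_j/\alpha_j\le C-\phi_i/\alpha_i\le p_i$, a contradiction. Q.E.D.

**Proof of Proposition 6.** The first claim follows from Propositions 1 and 4. For the second, normalize $\mu=1$, so that $q_1=\Delta\ge5$. The density proportional to $e^{-x\theta}$ on $[0,1]$ has mean $m(x)=1/x-1/(e^x-1)$. Direct calculation gives

$$\tilde E_0[\tilde\rho]=\frac{E[e^{-2\Delta\Theta}]}{E[e^{-\Delta\Theta}]^2}=\frac\Delta2\coth\frac\Delta2,\qquad m(\Delta)-m(2\Delta)=\frac1{2\Delta}-\frac1{2\sinh\Delta}.$$

Since $\widetilde{\operatorname{Cov}}_0(\Theta,\tilde\rho)=\tilde E_0[\tilde\rho]\,(m(2\Delta)-m(\Delta))$, the left side of (12) equals

$$m(\Delta)-\frac14\coth\frac\Delta2\left(1-\frac\Delta{\sinh\Delta}\right)<\frac15-\frac14\cdot\frac9{10}<0.$$

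Here we used $\Delta/\sinh\Delta\le5/\sinh5<1/10$. Lemma 4 supplies the instance. Q.E.D.
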